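# Step-Size Thresholds for Subgradient Projection with Outer Approximation, with Applications to Degenerate Semidefinite Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugishita and Anjos proved that subgradient projection with outer approximation converges under a global error bound when the step sizes lie in $\ell^2\setminus\ell^1$. We replace the error bound with a one-sided Hölder inequality of exponent $\gamma\in(0,1]$. Every semidefinite programming problem with an optimal solution satisfies it, even in the presence of a duality gap. For Lipschitz convex data and arbitrary outer approximations, the iterates converge for step sizes in $\ell^{2/(2-\gamma)}\setminus\ell^1$. For nonincreasing step sizes and $\gamma=2^{-d}$, this condition is necessary and sufficient for convergence on all solvable semidefinite problems of singularity degree at most $d\ge1$. If the objective is $L$-smooth, the step sizes are at most $1/L$, and the outer approximations are nested and retain the subgradient cuts, then the exponent improves to $1/(1-\gamma)$. For general convex constraints, no larger exponent works in all dimensions.

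**Keywords:** Semidefinite Programming, Subgradient Projection Method, Outer Approximation, Singularity Degree

## 1 Introduction

Semidefinite programming (SDP) is a standard source of relaxations in combinatorial optimization and control. Many of the resulting problems have no strictly feasible point, so the dual optimum may be unattained or there may be a duality gap. Ryu et al [10] analyse splitting methods on pathological problems for which strong duality still holds. Facial reduction [3] restores regularity by solving auxiliary problems, and Sturm [11] relates the number of reduction steps to Hölder error bounds.

Subgradient projection methods avoid projecting onto the feasible set. Nedić [8] proves convergence of their iterates under a global error bound and square-summable step sizes. Neto and de Pierro [9] show, under boundedness assumptions, that the distance to the solution set tends to zero. Chakraborty and Nedić [4] obtain an $O(1/\sqrt{k})$ rate for convex objectives with adaptive step sizes, again under an error bound. Constant step sizes can be used if the projection is approximated by an inner loop, as in Barlaud et al [2], or if a descent test is added, as in bundle methods [6].

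Sugishita and Anjos [12] add projections onto outer approximations built from cuts. Their convergence result [12, Proposition 2] has the same type of hypotheses as [8] and draws no benefit from the cuts.

In this paper, we strengthen that result in two ways. First, we weaken the error bound to an inequality that holds for every solvable SDP problem. We then determine exactly which nonincreasing step sizes work for each positive singularity degree. Second, for smooth objectives, we prove that retaining the cuts enlarges the set of valid step sizes. In particular, there are SDP problems and step sizes for which the method diverges without cuts and converges with them.

Several tools come from earlier work. The SDP inequality follows from Sturm's argument [11]. Our use of Young's inequality is similar to that in the penalty schemes of Attouch et al [1]. The analysis of retained cuts uses the iteration behind Szemerédi's cube lemma [13] and the length bound for self-contracted curves [5, 7]. Such curves have been applied to projections onto nested sets in online optimization [14], and we do not claim as new the device of absorbing errors in an extra coordinate.

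Section 2 recalls the method, states the convergence results and applies them to SDP. Section 3 gives worst-case instances, and Section 4 discusses limitations. The convergence proofs are in the appendices.

## 2 Existing and Proposed Results

### 2.1 Subgradient Projection Methods with Outer Approximations

Let $f,g:\mathbb R^n\to\mathbb R$ be convex, and consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } g(x)\le0,\tag{1}$$

with feasible set $F$ and optimal value $f^*$. Write $[a]^+=\max\{a,0\}$ and let $\Pi$ denote Euclidean projection. Given closed convex sets $P^{(k)},Q^{(k)}\supset F$ and step sizes $\alpha_k>0$, the method of [12] is

$$y^{(k)}=\Pi_{P^{(k)}}\big(x^{(k)}-\alpha_kt^{(k)}\big),\qquad x^{(k+1)}=\Pi_{Q^{(k)}}\Big(y^{(k)}-\frac{[g(y^{(k)})]^+}{\|d^{(k)}\|^2}d^{(k)}\Big),\qquad k\ge0.\tag{2}$$

Here $t^{(k)}\in\partial f(x^{(k)})$ and $d^{(k)}\in\partial g(y^{(k)})$, and the last term is omitted if $y^{(k)}\in F$.

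The result of [12] assumes that $f$ and $g$ are Lipschitz, that a solution exists, that $(\alpha_k)\in\ell^2\setminus\ell^1$, and that

$$\operatorname{dist}(x,F)\le c[g(x)]^+\qquad\text{for all }x.\tag{3}$$

Its conclusion is that $\{x^{(k)}\}$ converges to an optimal solution.

### 2.2 Convergence Analysis

To state rates, define

$$\sigma_K=\sum_{k=0}^K\alpha_k,\qquad \operatorname{err}_K=\min_{k\le K}\max\big\{|f(y^{(k)})-f^*|,\ [g(y^{(k)})]^+\big\}.$$

**Assumption 1.** *The problem has the following properties:*

1. *$g$ is $C_g$-Lipschitz, and (1) has an optimal solution.*
2. *There are $\gamma\in(0,1]$ and $\lambda>0$ such that*
$$f^*-f(x)\le\lambda\,([g(x)]^+)^\gamma(1+\|x\|)^{1-\gamma}\qquad\text{for all }x.\tag{4}$$

For $\gamma=1$, (4) says that a Lagrange multiplier exists. This follows from (3) when $f$ is Lipschitz, so the next result contains that of [12].

**Proposition 2.** *Suppose that Assumption 1 holds, that $f$ is $C_f$-Lipschitz, and that*
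$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^{2/(2-\gamma)}<\infty.$$
*Then, for any outer approximations, $\{x^{(k)}\}$ converges to an optimal solution and $\operatorname{err}_K=o(1/\sigma_K)$.*

The proof is in Appendix A. We next consider outer approximations that retain their cuts.

**Assumption 3.** *The objective and the outer approximations have the following properties:*

1. *$\nabla f$ is $L$-Lipschitz for some $L\ge0$, and $L\alpha_k\le1$ for all $k$.*
2. *$P^{(k)}\supset Q^{(k)}\supset P^{(k+1)}$ for all $k$.*
3. *There is a convex, $C_G$-Lipschitz function $G\ge g$ with $G\le0$ on $F$. Whenever $G(y^{(k)})>0$, some $s^{(k)}\in\partial G(y^{(k)})$ satisfies*
$$G(y^{(k)})+(s^{(k)})^T(x-y^{(k)})\le0\qquad\text{for all }x\in Q^{(k)}.$$
4. *Either (i) $G=g$ and $s^{(k)}=d^{(k)}$, or (ii) there is $c>0$ such that $\|d^{(k)}\|\ge1/c$ whenever $y^{(k)}\notin F$.*

Condition (3) implies (ii), since $g(y)\le d^T(y-\Pi_F(y))\le c\|d\|g(y)$ for $y\notin F$ and $d\in\partial g(y)$.

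**Proposition 4.** *There is $\beta\in(0,1)$, depending only on $n$, with the following property. Suppose that Assumptions 1 and 3 hold, and that $(\alpha_k)\in\ell^q\setminus\ell^1$ for some $q\in(1,\infty]$ with $\beta(1-1/q)<\gamma$. Then $\{x^{(k)}\}$ converges to an optimal solution and $\operatorname{err}_K=o(1/\sigma_K)$.*

The proof is in Appendix B. The choice $q=1/(1-\gamma)$ is always allowed, and for $\gamma<1$ so is a slightly larger $q$. For step sizes $\alpha_k=\alpha_0(k+1)^{-a}$, the results compare as follows.

| Result | Regularity | Other requirements | Range of $a$ |
|---|---|---|---|
| [12] | (3) | $f$ Lipschitz | $1/2<a\le1$ |
| Proposition 2 | (4) | $f$ Lipschitz | $1-\gamma/2<a\le1$ |
| Proposition 4 | (4) | Assumption 3 | $1-\gamma\le a\le1$ |

### 2.3 Applications to SDP

Let $C,A_1,\dots,A_n$ be symmetric $m\times m$ matrices, and consider

$$\min_x\ b^Tx\quad\text{s.t. } S(x):=\sum_{i=1}^nA_ix_i-C\succeq0,\tag{5}$$

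with $g(x)=-\lambda_{\min}(S(x))$. We call (5) *solvable* if it has an optimal solution, and write $\bullet$ for the trace inner product.

If (5) is feasible, facial reduction [3, 11] gives faces $\mathcal F_0=\mathbb S^m_+$ and $\mathcal F_j=\mathcal F_{j-1}\cap W_j^\perp$ for $j=1,\dots,d$, where $d\le m$. Each $W_j$ lies in the dual cone $\mathcal F_{j-1}^*$ and satisfies $W_j\bullet S(x)=0$ for all $x$. Moreover, some $S(\hat x)$ lies in the relative interior of $\mathcal F_d$. The least possible $d$ is the *singularity degree*.

**Lemma 5.** *A solvable problem (5) of singularity degree at most $d$ satisfies Assumption 1 with $\gamma=2^{-d}$.*

The proof is in Appendix A. Say that a step-size sequence *solves* a class of problems if (2) converges to an optimal solution for every problem in the class, every starting point, and every choice of subgradients and outer approximations.

**Proposition 6.** *Let $(\alpha_k)$ be positive and nonincreasing.*

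1. *For $d\ge1$, it solves the solvable problems (5) of singularity degree at most $d$ if and only if*
$$\sum_k\alpha_k=\infty\quad\text{and}\quad\sum_k\alpha_k^{p_d}<\infty,\qquad\text{where } p_d=\frac{2^{d+1}}{2^{d+1}-1}.$$
2. *It solves all solvable problems (5) if and only if $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^p<\infty$ for every $p>1$.*

*Proof.* Sufficiency follows from Proposition 2 and Lemma 5. Summable step sizes fail on $\min\{x:x\ge0\}$ from a distant starting point. The remaining necessity follows from Proposition 7 below and the fact that $p_d\downarrow1$. □

For example, $\alpha_k=1/(k+1)$ solves every solvable SDP problem.

The outer approximations of [12] are nested, so Proposition 4 applies to them with $L=0$ as follows. (In [12, (14)] we read $P^{(k)}_{\min}$ for $P^{(k-1)}_{\min}$, in agreement with [12, (15)].)

- The constructions `subgrad`, `min` and `min+comb` satisfy Assumption 3 with (i), provided the same subgradient defines $d^{(k)}$ and the cut at $y^{(k)}$.
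- The construction `comb` retains linearisations of $G(x)=\max\{-B\bullet S(x):B\succeq0,\ \|B\|_F\le1\}$. It is covered whenever (ii) holds, and hence under the assumptions of [12].

If a dual solution $X$ with zero gap exists, then $b^Tx-f^*=X\bullet S(x)$, so (4) holds with $\gamma=1$. Under Assumption 3, every constant step size then gives convergence and $\operatorname{err}_K=o(1/K)$. The same holds for the adaptive rule in the experiments of [12], once it is clipped to a compact interval of positive numbers.

## 3 Worst-Case Instances

From here on, $X\lesssim Y$ means that $X$ is at most a constant times $Y$. The constant never depends on the iteration indices.

### 3.1 Results without Cuts

For $d\ge1$, consider the following problem in the variables $(\tau,z_0,\dots,z_d)$:

$$\min\ z_0\quad\text{s.t. }\begin{pmatrix}\tau&z_{i-1}\\ z_{i-1}&z_i\end{pmatrix}\succeq0\quad(1\le i\le d),\qquad -z_d\ge0.\tag{6}$$

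We regard the constraints as one block-diagonal matrix. The feasible set is $\{\tau\ge0,\ z=0\}$, and all feasible points are optimal. Facial reduction removes the diagonal entries $z_d,\dots,z_1$ in turn, so the singularity degree is at most $d$.

**Proposition 7.** *Apply (2) to (6) with $P^{(k)}=Q^{(k)}=\mathbb R^{d+2}$, computing $d^{(k)}$ from an eigenvector supported on one block. If $(\alpha_k)$ is nonincreasing and $\sum_k\alpha_k^{p_d}=\infty$, then the iterates are unbounded from every starting point.*

*Proof.* Put $\gamma=2^{-d}$, $p=p_d\in(1,2)$ and $v_k=[g(y^{(k)})]^+$. Suppose that $\{x^{(k)}\}$ has diameter at most $B$, where $B>0$.

A subgradient projection from a unit eigenvector $\xi$ of block $i$ adds $\mu(\xi_1^2,2\xi_1\xi_2,\xi_2^2)$ to $(\tau,z_{i-1},z_i)$. This subgradient has norm at least one, so $0\le\mu\le v_k$. The scalar block changes only $z_d$. In particular, $\tau$ never decreases.

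Consider the iterations $I_j=\{2^j,\dots,2^{j+1}-1\}$. Let $\Delta_j$ be the increase of $\tau$ during them, and put $s_j=\sum_{I_j}\alpha_k$ and $E_j=\sum_{I_j}v_k^2$. Write the sum of the matrices $\mu\xi\xi^T$ used for block $i$ during $I_j$ as
$$\begin{pmatrix}a_i&c_i\\ c_i&e_i\end{pmatrix}\succeq0,$$
and set $e_0=s_j$. The change in $z_0$ is $2c_1-e_0$, and the change in $z_i$ is $e_i+2c_{i+1}$ for $1\le i<d$. Therefore, for $1\le i\le d$,
$$2|c_i|\ge e_{i-1}-B,\qquad c_i^2\le\Delta_je_i,\qquad\Delta_j\le B.$$

Suppose that $s_j\ge16B$. Then $\Delta_j>0$, and induction gives $e_i\ge e_{i-1}^2/(16\Delta_j)\ge e_{i-1}$. Hence $s_j\le(16\Delta_j)^{1-\gamma}e_d^\gamma$. Also $e_d\le\sum_{I_j}v_k\le(2^jE_j)^{1/2}$. Since $\gamma p/2=p-1$ and $(1-\gamma)p=2-p$, we obtain
$$2^{j(1-p)}s_j^p\lesssim\Delta_j^{2-p}E_j^{p-1}+2^{j(1-p)}.$$
The last term makes this valid for $s_j<16B$ as well.

By monotonicity of the step sizes, the left side is at least $\frac12\sum_{I_{j+1}}\alpha_k^p$. Let $U_J=\sum_{k<2^{J+1}}\alpha_k^p$. Inequality (A4) in Appendix A and boundedness of the iterates give $\sum_{j\le J}E_j\lesssim1+U_J$, while $\sum_j\Delta_j\le B$. Summing over $j\le J$ and using Hölder's inequality yields
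$$U_J\lesssim1+(1+U_J)^{p-1}.$$
Since $p<2$, the sequence $U_J$ is bounded, a contradiction. □

Thus, for $1-2^{-d}\le a\le1-2^{-d-1}$, the step sizes $(k+1)^{-a}$ make the method diverge on (6) without cuts. By Proposition 4, it converges when the subgradient cuts are retained.

### 3.2 Results with Retained Cuts

**Proposition 8.** *Let $\gamma\in(0,1]$, $a<1-\gamma$ and $\alpha_k=(k+1)^{-a}$. In some finite dimension there are a problem (1) with linear objective and a run of (2) that satisfy Assumptions 1 and 3 and have unbounded iterates.*

*Proof.* Number the iterations from $1$, so that $\alpha_k=k^{-a}$. One block of variables will attract all the cuts while the other drifts away.

Choose $\eta>0$ with $1+2\eta<(1-a)/\gamma$, and an integer $\nu\ge1+2/\eta$. Choose unit vectors $\omega_1,\omega_2,\ldots\in\mathbb R^\nu$, each as far as possible from its predecessors. Comparing areas of spherical caps gives $c_0>0$ such that $1-\omega_k^T\omega_j\ge c_0j^{-\eta}$ for $k<j$. For $0<\varepsilon\le c_0$, put
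$$t_k=k^{-\eta}/10,\quad\rho_k=\varepsilon k^{-1-\eta},\quad v_k=\varepsilon^2k^{-1-2\eta},\quad u_k=(t_k,\ v_k-t_k^2-\rho_k,\ \rho_k\omega_k).$$

Take $\varepsilon$ so small that $\|u_k\|<1$ and every vector within $v_k$ of $u_k-u_{k+1}$ makes an angle of at most $\pi/4$ with the first coordinate vector. This is possible because $t_k-t_{k+1}\gtrsim k^{-1-\eta}$ and $t_k^2-t_{k+1}^2\le(t_k-t_{k+1})/5$. Any two such vectors have a nonnegative inner product. Hence the sets $U_k=\overline{\operatorname{conv}}\{u_j:j\ge k\}$, which contain $0$, satisfy
$$\Pi_{U_{k+1}}(u)=u_{k+1}\qquad\text{whenever }\|u-u_k\|\le v_k.\tag{7}$$

Define $\varphi_k(t,s,w)=s+2t_kt-t_k^2+\omega_k^Tw$. Then
$$\varphi_k(u_j)=v_j-(t_j-t_k)^2-\rho_j(1-\omega_k^T\omega_j).$$
So $\varphi_k(u_j)\le v_j=\varphi_j(u_j)$ for all $j,k$, and $\varphi_k\le0$ on $U_{k+1}$.

For $x=(\tau,z,u)$, let $f(x)=z$ and $g=\max\{g_1,g_2\}$, where
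$$g_1(\tau,z)=\sup_{0<\mu\le1}\mu^{1/\gamma-1}(-z-\mu\tau),\qquad g_2(u)=\sup_k\max\{\varphi_k(u),\ v_k\operatorname{dist}(u,U_k)\}.$$
The function $g$ is convex and Lipschitz, and the origin is optimal. For $z<0$, the choice $\mu=|z|/(2+2\|x\|)$ proves (4) with $\lambda=2$.

Let $\mu_k=\varepsilon'k^{a-1}$ with $0<\varepsilon'<1$, and let $\mu_0=1$. Define
$$H_k=\{(\tau,z):z+\mu\tau\ge0\text{ for all }\mu\in[\mu_k,1]\},\qquad P^{(k)}=H_k\times U_k,\qquad Q^{(k)}=H_k\times U_{k+1}.$$
These are nested outer approximations. Starting from $(0,0)$, the maps $(\tau,z)\mapsto\Pi_{H_k}(\tau,z-\alpha_k)$ generate the points $(\tau_k,-\mu_k\tau_k)$, where $\tau_0=0$ and
$$\tau_k=\tau_{k-1}+\frac{\mu_k}{1+\mu_k^2}\big(\alpha_k+(\mu_{k-1}-\mu_k)\tau_{k-1}\big).$$
Since $\alpha_k\mu_k=\varepsilon'/k$, we have $\tau_k\to\infty$ and $\tau_k\le3(1+\ln k)$. For small $\varepsilon'$ it follows that $g_1(\tau_k,-\mu_k\tau_k)\le\mu_k^{1/\gamma}\tau_k<v_k$ for every $k$.

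Start (2) at $(0,0,u_1)$. We claim that $y^{(k)}=(\tau_k,-\mu_k\tau_k,u_k)$. At such a point $g=v_k$, and we take $d^{(k)}=(0,0,\nabla\varphi_k)$, whose cut holds on $Q^{(k)}$. The subgradient projection moves only $u$, by at most $v_k$, so (7) completes the induction. □

## 4 Conclusions

We have shown that the method of [12] converges on every solvable SDP problem with suitable step sizes, and we have characterised the nonincreasing step sizes that work for each positive singularity degree. For smooth objectives, retained cuts raise the summability exponent from $2/(2-\gamma)$ to $1/(1-\gamma)$.

The rates concern the best iterate, and the constants in Appendix B grow very quickly with $n$. The instance in Proposition 8 is not an SDP problem, and its outer approximations are tighter than the cuts alone. It remains open whether the particular constructions of [12] admit a larger exponent on SDP problems.

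## Appendix A Proofs of Proposition 2 and Lemma 5

Write $h_k=f(y^{(k)})-f^*$. For $z\in P^{(k)}$, the projection inequality gives
$$\|y^{(k)}-z\|^2\le\|x^{(k)}-z\|^2-\|x^{(k)}-y^{(k)}\|^2+2\alpha_k(t^{(k)})^T(z-y^{(k)}).\tag{A1}$$
If $y^{(k)}\notin F$, let $g_k(z)=g(y^{(k)})+(d^{(k)})^T(z-y^{(k)})\le g(z)$. Expanding the square shows that, for $z\in Q^{(k)}$,
$$\|x^{(k+1)}-z\|^2\le\|y^{(k)}-z\|^2+\frac{g(y^{(k)})\big(2g_k(z)-g(y^{(k)})\big)}{\|d^{(k)}\|^2}.\tag{A2}$$
If $y^{(k)}\in F$, this holds without the last term. In particular, for $z\in F$,
$$\|x^{(k+1)}-z\|^2\le\|y^{(k)}-z\|^2-([g(y^{(k)})]^+)^2/C_g^2.\tag{A3}$$

The *weight* of a set of iterations is the sum of their step sizes.

**Lemma 9.** *Suppose that Assumption 1 holds, $\sigma_K\to\infty$, and:*

1. *$\sum_k\alpha_k|h_k|<\infty$;*
2. *for each $\delta>0$, the set $\{k\le K:g(y^{(k)})>\delta/\sigma_K\}$ has weight $o(\sigma_K)$;*
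3. *$\|y^{(k)}-x^*\|^2\le\|x^{(k)}-x^*\|^2+\varepsilon_k$ for every optimal $x^*$, where $\varepsilon_k\ge0$ is summable.*

*Then $\operatorname{err}_K=o(1/\sigma_K)$ and $\{x^{(k)}\}$ converges to an optimal solution. Condition 2 holds if $\sum_k\alpha_k[g(y^{(k)})]^+<\infty$.*

*Proof.* For any $k_0$, the set $\{k\le K:|h_k|>\delta/\sigma_K\}$ has weight at most
$$\sigma_{k_0}+(\sigma_K/\delta)\sum_{k>k_0}\alpha_k|h_k|.$$
Its weight is therefore $o(\sigma_K)$. The same argument proves the last assertion.

Consequently, the iterations $k\le K$ at which both errors are at most $\delta/\sigma_K$ have weight $(1-o(1))\sigma_K$. This proves the rate and gives a subsequence along which both errors tend to zero.

By condition 3 and (A3), $\|y^{(k)}-x^*\|$ converges for every optimal $x^*$. So $\{y^{(k)}\}$ is bounded, has an optimal cluster point, and converges to that point. By (A3), so does $\{x^{(k)}\}$. □

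*Proof of Proposition 2.* Fix an optimal $x^*$. Put $r_k=\|x^{(k)}-x^*\|$, $v_k=[g(y^{(k)})]^+$ and $p=2/(2-\gamma)$. Convexity and Lipschitz continuity give
$$(t^{(k)})^T(x^*-y^{(k)})\le-h_k+2C_f\|x^{(k)}-y^{(k)}\|.$$
Hence (A1) yields
$$\|y^{(k)}-x^*\|^2\le r_k^2-2\alpha_kh_k+4C_f^2\alpha_k^2.$$

Since $\|y^{(k)}-x^*\|\le r_k+C_f\alpha_k$, (4) gives $[-h_k]^+\lesssim v_k^\gamma(1+r_k)^{1-\gamma}$. Apply Young's inequality with exponents $2/\gamma$ and $p$, and note that $(1-\gamma)p\le2$. For some constant $\Gamma'$,
$$4\alpha_k[-h_k]^+\le v_k^2/(2C_g^2)+\Gamma'\alpha_k^p(1+r_k^2).$$
Combining these bounds with (A3) and $\alpha_k^2\lesssim\alpha_k^p$, we find a constant $\Gamma$ such that
$$r_{k+1}^2+2\alpha_k|h_k|+\frac{v_k^2}{2C_g^2}\le r_k^2+\Gamma\alpha_k^p(1+r_k^2).\tag{A4}$$
So far, the only property of the step sizes used is boundedness.

Since $\sum_k\alpha_k^p<\infty$, (A4) shows that $r_k$ is bounded, and then that $\sum_k\alpha_k|h_k|$ and $\sum_kv_k^2$ are finite. As $p\le2$, the Cauchy–Schwarz inequality gives $\sum_k\alpha_kv_k<\infty$. Lemma 9 applies. □

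*Proof of Lemma 5.* The function $g$ is Lipschitz, so only (4) needs proof. Let $\rho=1+\|x\|$ and $\delta_j=\operatorname{dist}(S(x),\mathcal F_j)$. With constants independent of $x$, we have $\delta_j\lesssim\rho$ and $\delta_0\le\sqrt m\,[g(x)]^+$.

Let $Y$ be the projection of $S(x)$ onto $\mathcal F_{j-1}$. Then $\|Y\|_F\lesssim\rho$ and $W_j\bullet Y=W_j\bullet(Y-S(x))\lesssim\delta_{j-1}$. The face $\mathcal F_{j-1}$ is the positive semidefinite cone on a subspace. In a suitable basis of that subspace, the compression of $W_j$ is $\operatorname{diag}(0,W')$ with $W'\succ0$. The corresponding blocks of $Y$ satisfy
$$\operatorname{tr}Y_{22}\lesssim\delta_{j-1},\qquad\|Y_{12}\|_F^2\le\operatorname{tr}Y_{11}\operatorname{tr}Y_{22}\lesssim\rho\delta_{j-1}.$$
Keeping only $Y_{11}$ gives an element of $\mathcal F_j$. Thus $\delta_j\lesssim\sqrt{\rho\delta_{j-1}}$, and so $\delta_d\lesssim([g(x)]^+)^\gamma\rho^{1-\gamma}$. (A shorter chain of faces can be padded with $W_j=0$.)

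The constraint $S(x)\in\mathcal F_d$ describes $F$ and can be satisfied in the relative interior of $\mathcal F_d$. Conic duality therefore gives $X\in\mathcal F_d^*$ with $b^Tx-f^*=X\bullet S(x)$ for all $x$. The right side is at least $-\|X\|_F\delta_d$. □

## Appendix B Proof of Proposition 4

The *length* of a finite sequence is the sum of the distances between consecutive terms. Lemma 10 shows that many cuts of similar depth force a long path, and Lemma 12 shows that the path is short. In Lemmas 10–12, constants depend only on the dimension. Logarithms are to base 2.

**Lemma 10.** *Let $u_1,\dots,u_N\in\mathbb R^n$ have length $\mathcal L$, and let $\varepsilon>0$. Suppose that there are vectors $s_i$ with $\|s_i\|\le1$ such that*
$$s_i^T(u_j-u_i)\le\varepsilon/4\quad\text{for all }i,j,\qquad s_i^T(u_j-u_i)\le-\varepsilon\quad\text{for }j>i.$$
*Then $N\lesssim(1+\mathcal L/\varepsilon)^{1-\theta}$, where $\theta=(n+1)^{-n}$.*

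*Proof.* Rescale so that $\varepsilon=4\sqrt n$, and round $u_i$ to $z_i\in\mathbb Z^n$ with error at most $\varepsilon/8$. The hypotheses hold for the $z_i$ with right sides $\varepsilon/2$ and $-3\varepsilon/4$. Let $\ell$ be one plus the length of $(z_i)$. Consecutive $u_i$ are at least $\varepsilon$ apart, so $N\le\ell\lesssim1+\mathcal L/\varepsilon$.

We construct nonempty sets $E_0=\{1,\dots,N\}\supset E_1\supset\cdots$, and write $M_i=\ell/|E_i|\ge1$. If $|E_{i-1}|\ge2$, let $\pi_i$ be the successor map of $E_{i-1}$. At least $|E_{i-1}|/4$ of the differences $z_{\pi_i(k)}-z_k$ have norm at most $4M_{i-1}$, and there are at most $(9M_{i-1})^n$ integer vectors with such a norm. Let $w_i$ be the most frequent difference, and let $E_i$ be the set of $k$ at which it occurs. Then
$$36M_i\le(36M_{i-1})^{n+1}.$$

Suppose that the construction reaches $E_{n+1}$, and fix $k\in E_{n+1}$. For $I\subset\{1,\dots,n+1\}$, obtain $k_I$ from $k$ by applying the maps $\pi_i$, $i\in I$, in decreasing order of $i$. This is well defined because $\pi_i(E_i)\subset E_{i-1}$, and $z_{k_I}=z_k+\sum_{i\in I}w_i$. The maps are strictly increasing and move each index forward, so $k_{I\cup\{i\}}>k_I$ for $i\notin I$. Hence
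$$s_{k_I}^Tw_i\ge-\varepsilon/2\quad(i\in I),\qquad s_{k_I}^Tw_i\le-3\varepsilon/4\quad(i\notin I).$$
Take a nontrivial relation $\sum_i\mu_iw_i=0$ with $\sum_i\mu_i\le0$, and let $I=\{i:\mu_i>0\}$. These bounds give $\sum_i\mu_is_{k_I}^Tw_i>0$, a contradiction.

Thus $|E_i|=1$ for some $i\le n$. Then $\ell=M_i\le(36\ell/N)^{1/\theta}$, so $N\le36\ell^{1-\theta}$. □

For the next two lemmas, let $u_0,\dots,u_T\in\mathbb R^\nu$, $\alpha_k>0$ and $h_k\in\mathbb R$ be any data satisfying
$$\|u_k-u_j\|^2\le\|u_{k-1}-u_j\|^2+2\alpha_k(h_j-h_k),\qquad1\le k\le j\le T.\tag{B1}$$
The diameter of an index interval is that of its points. An interval $J=[a,e]$ with $a<e$ is a *descent* if $h_e\le h_k$ for $a<k\le e$. Its *size* is $\rho(J)=\|u_a-u_e\|$. By (B1), on a descent,
$$\|u_k-u_e\|\text{ is nonincreasing in }k,\qquad\sum_{a<k\le e}\alpha_k(h_k-h_e)\le\rho(J)^2/2.\tag{B2}$$
In particular, its diameter is at most $2\rho(J)$. A *tiling* divides an interval into consecutive intervals that share endpoints.

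We use one published result [5], which extends [7]. A finite sequence $(p_i)$ in Euclidean space is *self-contracted* if $\|p_i-p_j\|\le\|p_{i-1}-p_j\|$ for all $i\le j$. Its length is then at most its diameter times a constant that depends only on the dimension.

**Lemma 11.** *Let $r>0$, $M\ge2$ and $\bar h\in\mathbb R$. Suppose that $[a,e]$ has diameter at most $r$ and that, with $k$ ranging over $(a,e]$,*
$$\sum_k\alpha_k|h_k-\bar h|\le r^2,\qquad\Big(\sum_k\alpha_k\Big)\max_k|h_k-\bar h|\le Mr^2.$$
*Then $[a,e]$ can be tiled by descents of total size $\lesssim r\log M$.*

*Proof.* We may assume that $\bar h=0$. Let $e_0=a$, and let $e_i$ minimise $h$ on $(e_{i-1},e]$, until $e$ is reached. Each $[e_{i-1},e_i]$ is a descent, and $\eta_i=h_{e_i}$ is nondecreasing. Put $\tau_i=\sum_{e_{i-1}<k\le e_i}\alpha_k$. Summing (B1) gives
$$\|u_{e_i}-u_{e_j}\|^2\le\|u_{e_{i-1}}-u_{e_j}\|^2+2\tau_i(\eta_j-\eta_i),\qquad i\le j.\tag{B3}$$

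Let $H_0=r^2/\sum_k\alpha_k$. Group the indices $i$ according to whether $\eta_i$ lies in $[-H_0,H_0]$, in $(H,2H]$, or in $[-2H,-H)$, where $H=H_0,2H_0,4H_0,\dots$. There are $\lesssim\log M$ groups, each consisting of consecutive indices.

Consider a group $s,\dots,t$, and put $\tau=\tau_s+\dots+\tau_t$. We claim that $\tau(\eta_t-\eta_s)\le2r^2$. For the central group this is immediate. In a positive group, every $h_k$ involved exceeds $H$, so $\tau H\le r^2$. In a negative group, summing (B1) over $(e_{s-1},e_t]$ with $j=e_t$ gives $0\le r^2-2\tau H+2r^2$. The claim follows.

Set $w_{s-1}=0$ and, for $s\le i\le t$,
$$w_i=(r/\tau)(\tau_s+\dots+\tau_i)+(\tau/r)(\eta_i-\eta_s)\le3r.$$
For $s\le i\le j\le t$,
$$(w_j-w_{i-1})^2-(w_j-w_i)^2\ge2(w_i-w_{i-1})(w_j-w_i)\ge2\tau_i(\eta_j-\eta_i).$$
By (B3), the sequence $(u_{e_i},w_i)$, $s-1\le i\le t$, is self-contracted. Its diameter is at most $4r$, so each group has total size $\lesssim r$. □

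**Lemma 12.** *Suppose that $[0,T]$ satisfies the hypotheses of Lemma 11 with $r=R$ and $\bar h=0$. Then every subsequence with $N$ terms has length $\lesssim R\log^\kappa(MN)$, where $\kappa$ depends only on $\nu$.*

*Proof.* Call the $N$ chosen indices *marked*.

*Step 1: a forest of descents.* The roots are the descents in a tiling of $[0,T]$ given by Lemma 11. A descent is a leaf if its interior contains no marked index or its size is at most $R/N$.

Let $J=[a,e]$ be a descent of size $\rho$ that is not a leaf. Let $l>a$ be the first index of $J$ with $\|u_l-u_e\|\le\rho/4$. Divide $J$ into its *head* $[a,l-1]$, the single step $[l-1,l]$, and its *tail* $[l,e]$, discarding one-point intervals. The single step is a child of $J$ and is a leaf. The tail is a child of size at most $\rho/4$.

Cut the head at a median of its interior marked indices, if it has any. By (B2) and $\rho>R/N$, Lemma 11 applies to each part with $r=2\rho$, $\bar h=h_e$, and $MN^2$ in place of $M$. The resulting descents are the *head children* of $J$.

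Passing to a head child at least halves the number of interior marked indices. Passing to the tail at least halves the diameter. So each branch has $\lesssim\log(2N)$ nodes. We can therefore choose $1\le\Lambda\lesssim\log(MN)$ such that:

- the forest has at most $\Lambda$ levels;
- the roots have total size at most $\Lambda R$;
- the children of each node $J$ have total size at most $\Lambda\rho(J)$.

*Step 2: charging.* We classify the non-leaf nodes as *principal* or *charged*, starting from the roots. A proper ancestor $J=[a,e]$ is *active* for $J'=[a',e']$ if $J$ is principal and $J'$ lies in its head. The node $J'$ is charged if some active ancestor satisfies
$$\|u_{a'}-u_e\|-\|u_{e'}-u_e\|\ge\rho(J')/24,\tag{B4}$$
and we then assign it to one such ancestor. Otherwise $J'$ is principal. Nodes on one level do not overlap. By (B2), the nodes assigned to $J$ therefore have total size at most $24\Lambda\rho(J)$.

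The *rank* of a non-leaf node is its number of active ancestors. We claim that it is at most $r_0=2\cdot11^\nu$.

Fix an index $t$ in the node. List its active ancestors as $J_1\supset J_2\supset\cdots$, with right endpoints $e_1,e_2,\dots$, and put $Z_i=u_{e_i}-u_t$. Since $t$ lies in the head of $J_i$, we have $\|Z_i\|>\rho(J_i)/4$. For $i<j$, the node $J_i$ is active for $J_j$, and (B2) gives $\|Z_i-Z_j\|\le\|Z_i\|$. Hence $\|Z_j\|\le2\|Z_i\|$.

The unit sphere can be covered by $11^\nu$ sets of diameter at most $0.4$. If the rank exceeds $r_0$, three of the directions $Z_i/\|Z_i\|$ lie in one of these sets. Among those three there are $i<j$ with $\|Z_j\|\le\sqrt2\|Z_i\|$, and they satisfy $Z_i^TZ_j\ge0.9\|Z_i\|\|Z_j\|$. Thus
$$\|Z_i\|-\|Z_i-Z_j\|\ge\frac{2Z_i^TZ_j-\|Z_j\|^2}{2\|Z_i\|}\ge\frac{\|Z_j\|}6>\frac{\rho(J_j)}{24}.$$
By (B2), this implies (B4) for $J=J_i$ and $J'=J_j$. But $J_j$ is principal, which proves the claim.

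*Step 3: summation.* Let $X_r$ and $Y_r$ be the total sizes of the principal and the charged nodes, respectively, of rank at most $r$, with $X_{-1}=0$. An active ancestor has smaller rank than its descendant, so $Y_r\le24\Lambda X_{r-1}$.

A principal node of rank at most $r$ is one of the following: a root, a child of a charged node of rank at most $r$, a head child of a principal node of rank at most $r-1$, or the tail of a principal node of rank at most $r$. Therefore
$$X_r\le\Lambda R+\Lambda Y_r+\Lambda X_{r-1}+X_r/4,$$
and so $X_r\le2\Lambda R+34\Lambda^2X_{r-1}$. It follows that the leaves have total size $\lesssim\Lambda^{2r_0+3}R$.

The leaves tile $[0,T]$. Inserting their endpoints into the marked subsequence cannot shorten it. A leaf with no interior marked index contributes its size. A leaf with $j\ge1$ such indices has diameter at most $2R/N$ and contributes at most $4jR/N$. These last contributions sum to at most $4R$. □

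*Proof of Proposition 4.* Constants may now depend on the problem, $x^{(0)}$, the constants in Assumption 3, $q$ and $\|\alpha\|_q$. Put $h_k=f(y^{(k)})-f^*$ and $v_k=[G(y^{(k)})]^+$ for $k\ge0$, and set $y^{(-1)}=x^{(0)}$ and $v_{-1}=0$. In case (i) of Assumption 3, set $c=0$.

For $z\in P^{(k)}$ we have
$$\begin{aligned}\|y^{(k)}-z\|^2&\le\|x^{(k)}-z\|^2+2\alpha_k\big(f(z)-f(y^{(k)})\big),\\ \|x^{(k)}-z\|^2&\le\|y^{(k-1)}-z\|^2+2c^2v_{k-1}[G(z)]^+.\end{aligned}\tag{B5}$$
The first line follows from (A1), $L\alpha_k\le1$, and the inequality $\nabla f(x)^T(z-y)\le f(z)-f(y)+\frac L2\|y-x\|^2$. The second is trivial for $k=0$. For $k\ge1$ it follows from (A2) and Assumption 3, since $z\in Q^{(k-1)}$.

Fix an optimal $x^*$ and define
$$D_K^2=1+\|x^{(0)}-x^*\|^2+2\sum_{k\le K}\alpha_k[-h_k]^+.$$
Our aim is to bound $D_K$. Summing (B5) with $z=x^*$ gives, for $k\le K$,
$$\|y^{(k)}-x^*\|\le D_K,\qquad\sum_{i\le K}\alpha_i|h_i|\le D_K^2.$$
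Consequently $v_k\le C_GD_K$ and $|h_k|\lesssim D_K^2$.

*Step 1: counting violations.* Let $w_{-1}=0$ and $w_k=w_{k-1}+\sqrt2c(v_{k-1}+v_k)$. For $0\le k\le j$,
$$(w_j-w_{k-1})^2-(w_j-w_k)^2\ge(w_k-w_{k-1})(w_j-w_{k-1})\ge2c^2v_{k-1}v_j.$$
Since $y^{(j)}\in P^{(k)}$, (B5) shows that the points $(y^{(k)},w_k)$, $-1\le k\le K$, satisfy (B1) after a shift of indices. Lemma 12 applies with $2\le M\lesssim2+\sigma_K$ and
$$R=R_K:=2D_K+3c\sum_{k\le K}v_k.$$

Suppose that $N\ge1$ indices $k\le K$ satisfy $\varepsilon<v_k\le5\varepsilon/4$. For two such indices, convexity gives $(s^{(k)})^T(y^{(j)}-y^{(k)})\le\varepsilon/4$. If $j>k$, the retained cut bounds the same quantity by $-\varepsilon$. After dividing by $C_G$, Lemmas 10 and 12 yield
$$N\lesssim\big(1+R_K\log^\kappa(MN)/\varepsilon\big)^{1-\theta}.$$

Put $\Lambda_K=\log(2+\sigma_K)$ and $\beta=(1-\theta)/(1-\theta/2)\in(0,1)$. Since $R_K/\varepsilon\gtrsim1$ and $\log^\kappa(2N)\lesssim N^{\theta/2}$, we get $N\lesssim\Lambda_K^{2\kappa}(R_K/\varepsilon)^\beta$. Summing a geometric series gives the same bound for
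$$N_K(\varepsilon):=|\{k\le K:v_k>\varepsilon\}|.$$

Integrating over $0<\varepsilon<C_GD_K$ gives $\sum_{k\le K}v_k\lesssim\Lambda_K^{2\kappa}R_K^\beta D_K^{1-\beta}$. As $D_K\le R_K$, this bound also holds for $R_K$ itself. With $\chi=2\kappa/(1-\beta)$, we conclude that
$$R_K\lesssim\Lambda_K^\chi D_K,\qquad N_K(\varepsilon)\lesssim\Lambda_K^\chi(D_K/\varepsilon)^\beta.\tag{B6}$$

*Step 2: bounding $D_K$.* Summing (B1) over $0\le k\le j$ gives $0\le R_j^2+2\sigma_jh_j+2D_j^2$. Together with (B6) and $|h_j|\lesssim D_j^2$, this implies
$$[-h_j]^+\lesssim D_j^2(2+\sigma_j)^{-1/2}.\tag{B7}$$

Let $q'$ be the conjugate exponent of $q$. By hypothesis $q'>\beta/\gamma$, so we can fix $0<\eta<\min\{1,q'-\beta/\gamma\}$. Suppose that $j\le K$ and $-h_j>\delta>0$. Then (B7), (4) and $v_j\le C_GD_K$ give
$$\Lambda_j^\chi\lesssim(D_K^2/\delta)^\eta,\qquad v_j\gtrsim D_K(\delta/D_K)^{1/\gamma},\qquad\delta\lesssim D_K.$$
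Applying (B6) at the last such $j$, we obtain
$$|\{j\le K:-h_j>\delta\}|\lesssim(D_K^2/\delta)^\eta(D_K/\delta)^{\beta/\gamma}.$$
Multiply by $q'\delta^{q'-1}$ and integrate over $0<\delta\lesssim D_K$. This gives $\sum_{j\le K}([-h_j]^+)^{q'}\lesssim D_K^{q'+\eta}$. By Hölder's inequality,
$$D_K^2\lesssim1+\|\alpha\|_qD_K^{1+\eta/q'}.$$
Since $\eta<1\le q'$, the sequence $D_K$ is bounded.

*Step 3: conclusion.* We now have $\sum_k\alpha_k|h_k|<\infty$, which is condition 1 of Lemma 9. The first line of (B5) gives condition 3. Finally, for fixed $\delta>0$, the set in condition 2 has weight at most
$$\|\alpha\|_\infty N_K(\delta/\sigma_K)=O(\Lambda_K^\chi\sigma_K^\beta)=o(\sigma_K).$$
Lemma 9 completes the proof. □
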